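# Sampling the Population Posterior with Thinned-Batch Inference: Optimal Sample Complexity in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to draw a particle from the population posterior $\pi_{\mathcal D}\propto e^{-\beta\mathcal L_{\mathcal D}}p$ when the data distribution $\mathcal D$ is unknown. For every bounded exp-concave loss, every log-concave prior and every $\mathcal D$, we show that $O(\beta\log(\beta/\delta))$ examples give total variation error $\delta$. The bound holds in any dimension, finite or infinite, and it is optimal. In contrast, estimating $\pi_{\mathcal D}$ in dimension $d$ can require $\Omega(\beta d)$ examples. For an arbitrary bounded convex loss we identify the quantity that governs the cost: the largest variance $\Gamma$ of the scaled loss along a chord on which the population loss is nearly affine. Whenever $\Gamma$ exceeds a constant multiple of the range of the scaled loss, the local minimax sample complexity over log-concave priors is $\Theta(\Gamma\log(1/\delta))$ at high accuracy. The hardest prior is supported on a single segment.

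## 1 Introduction

Bayesian methods sample from a posterior built on the empirical loss, so their particles inherit the noise of the training set. Truong et al. (2025) proposed to target instead the *population posterior*, in which the population loss replaces the empirical loss. Their algorithm, Flat Hilbert Bayesian Inference (FHBI), descends a sharpness-based upper bound on the KL divergence to this target. This leaves a basic question open: can the population posterior actually be sampled from a realistic amount of data?

The answer depends on the inverse temperature $\beta$. If $N\gg\beta^2$ examples are available and the loss is bounded, the empirical posterior is already close to the population posterior. Ordinary Bayesian inference, however, has $\beta=N$, and there the two are far apart. As an illustration, take $z\sim\mathcal N(0,I_d)$, the loss $\frac12\|\theta-z\|^2$ and a flat prior. The population posterior is $\mathcal N(0,I_d/\beta)$, while a particle from the empirical posterior has law $\mathcal N(0,(1/\beta+1/N)I_d)$. These laws are nearly singular when $d$ is large and $N\ll\beta\sqrt d$.

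**Contribution.** We show that the population posterior can be sampled within a logarithmic factor of the Bayesian temperature, with no dependence on the dimension.

1. We analyze Thinned-Batch Inference (TBI), a Markov chain that reads each example once and leaves the population posterior exactly invariant. For exp-concave losses it needs $O(\beta\log(\beta/\delta))$ examples, for every data distribution (Corollary 5.1).
2. For every bounded convex loss and every data distribution, we bound the sample complexity by a one-dimensional quantity $\Gamma$. We prove a matching lower bound whenever $\Gamma$ exceeds linear order (Theorem 4.3).
3. We prove that the whole factor $\log(\beta/\delta)$ is necessary already for least squares. In the same model, every method that estimates the posterior needs $\Omega(\beta d)$ examples (Theorem 6.1).

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the algorithm and the main theorems, and Section 5 applies them. Section 6 isolates the role of the dimension. The proofs are in Appendix A.

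## 2 Related Works

**Population posteriors and sharpness.** Our target is that of Truong et al. (2025), who combine sharpness-aware minimization (Foret et al., 2021) with Stein variational gradient descent (Liu and Wang, 2016). They take $\beta=1$, which amounts to absorbing $\beta$ into the loss. McInerney et al. (2015) use the name "population posterior" for a different object, the average of the empirical posterior over data sets.

**Sampling with estimated losses.** The closest work is that of Zhang and De Sa (2019), who introduced Poisson auxiliary variables for exact minibatch Gibbs sampling, following Maclaurin and Adams (2014). Our chain uses their auxiliary variable, together with a control variate. Their guarantee needs a batch size quadratic in the range of the energy, which is of order $\beta^2$ here.

Dughmi et al. (2017) sample exactly from exponential weights on $k$ alternatives using $O(\beta^4k^2\log(\beta k))$ observations. Gopi et al. (2022) use $\widetilde O(\beta^2\Lambda^2/\alpha)$ queries for $\Lambda$-Lipschitz convex losses and an $\alpha$-strongly log-concave prior. Chen et al. (2026) obtain high accuracy under tail bounds on the norm of the gradient noise. Bounds of these last two kinds pay for the full norm of the gradient or its noise, whose square is of order $d$ for isotropic features. Ours pay for one direction only. Letting minibatch noise serve as sampling noise was proposed, in a Gaussian approximation, by Ahn et al. (2012). To our knowledge, no dimension-free bound that is nearly linear in $\beta$ was known for general exp-concave losses.

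**Techniques.** We use four known ideas:

- The Prékopa–Leindler inequality yields infimum-convolution inequalities (Maurey, 1991; Bobkov and Ledoux, 2000).
- Harnack inequalities yield $L^2\to L^4$ bounds (Wang, 1997; Bobkov et al., 2001).
- An $L^2\to L^4$ norm close to one yields a spectral gap (Wang, 2004).
- Fast simulation forces analytic continuation (Nacu and Peres, 2005).

We prove the versions that we need. Separations between sampling and learning also occur in sample amplification (Axelrod et al., 2020).

## 3 Backgrounds and Notations

**Population posterior.** Let $\Theta$ be a Borel subset of a separable Hilbert space, with a prior $p$. Let $\ell:\Theta\times\mathcal Z\to[0,B]$ be a measurable loss. Put $R=\beta B$ and assume $R\ge2$, increasing $B$ if necessary. For a distribution $\mathcal D$ on $\mathcal Z$, define

$$\mathcal L_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad \pi_{\mathcal D}(d\theta)\propto e^{-\beta\mathcal L_{\mathcal D}(\theta)}p(d\theta).$$

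For a finite sample $A$, $\mathcal L_A$ denotes the average loss on $A$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Samplers.** An $N$-example sampler is a randomized map from $N$ examples to $\Theta$. It may depend on $\ell$, $p$ and $\beta$. It is *$\delta$-accurate at $\mathcal D$* if, for i.i.d. examples from $\mathcal D$, the law of its output is within total variation $\delta$ of $\pi_{\mathcal D}$. This law is taken over both the examples and the internal randomness. Independent particles are obtained from independent runs.

**Convexity.** The *model is convex* if $\Theta$ and every $\ell(\cdot,z)$ are convex. A prior is *log-concave* if $p(E)^2\ge p(E_0)p(E_1)$ for all Borel sets with $E\supset(E_0+E_1)/2$. Examples are Gaussian measures, log-concave densities on finite-dimensional affine subspaces, and their restrictions to convex sets (Borell, 1974). A loss is *$\eta$-exp-concave* if $e^{-\eta\ell(\cdot,z)}$ is concave for every $z$.

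**Chords.** The noise and the curvature of a chord $[\theta,\theta']$ are

$$V_{\mathcal D}(\theta,\theta')=\beta^2\operatorname{Var}_{z\sim\mathcal D}\big(\ell(\theta,z)-\ell(\theta',z)\big),$$

$$J_{\mathcal D}(\theta,\theta')=\beta\Big[\mathcal L_{\mathcal D}(\theta)+\mathcal L_{\mathcal D}(\theta')-2\mathcal L_{\mathcal D}\big(\tfrac{\theta+\theta'}2\big)\Big].$$

For a convex model, the *flat-chord variance* is

$$\Gamma_{\mathcal D}=\sup\{V_{\mathcal D}(\theta,\theta'):J_{\mathcal D}(\theta,\theta')\le1\}\le R^2 .$$

**Infimum convolution.** Let $\kappa:\Theta^2\to[0,\infty)$. A probability measure $\pi$ satisfies $\mathrm{IC}(\kappa)$ if

$$\int e^f\,d\pi\le\exp\Big(\int g\,d\pi\Big)$$

for all bounded measurable $f,g$ such that $f(\theta)\le g(\theta')+\kappa(\theta,\theta')$ for all $\theta,\theta'$.

## 4 Thinned-Batch Inference (TBI)

The obstacle is the unknown factor $e^{-\beta\mathcal L_{\mathcal D}}$. The likelihood of a Poisson process contains the exponential of its total intensity, and a suitable intensity cancels this factor.

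> **Algorithm 1 (TBI).** Input: an integer batch size $n\ge6R$ and a number of rounds $T$.
>
> Draw $\theta\sim p$ and repeat the following $T$ times, with fresh examples in every round.
>
> 1. Draw a batch $A$ of $n$ examples. Set $b=\mathcal L_A$ and $w(\vartheta,z)=n-\beta\big(\ell(\vartheta,z)-b(\vartheta)\big)$.
> 2. Draw a $\mathrm{Poisson}(2n)$ number of further examples. Keep each $z$ independently with probability $w(\theta,z)/(2n)$, and call the kept multiset $S$.
> 3. Replace $\theta$ by a draw from the probability measure proportional to
> $$p(d\vartheta)\,e^{-\beta b(\vartheta)}\prod_{z\in S}w(\vartheta,z).$$
>
> Output $\theta$.

In the *plain* variant, the batch $A$ is omitted and $b\equiv0$. For a convex model and a log-concave prior, step 3 of the plain variant samples a log-concave measure, because each $w(\cdot,z)$ is positive and concave.

**Proposition 4.1.** *In either variant, if $\theta\sim\pi_{\mathcal D}$ at the start of a round, then the measure in step 3 is the conditional law of $\theta$ given $(A,S)$. Hence the chain is reversible with respect to $\pi_{\mathcal D}$.*

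### 4.1 Theoretical analysis

When $n$ is of order $\beta$, the batch $S$ can reveal a large amount of information about the current particle. Two typical particles may then have nearly singular transition laws, so a minorization argument is not available. The first theorem shows that it suffices to control how quickly these laws change with the particle. It does not require convexity.

**Theorem 4.2.** *Suppose that $\pi_{\mathcal D}$ satisfies $\mathrm{IC}(\kappa)$ and that $V_{\mathcal D}\le G(1+\kappa)$ on $\Theta^2$. Let $0<\delta\le1/2$ and*

$$n\ge\max\{6R,110G\},\qquad T\ge\log_2(10R)+\log_{3/2}(1/\delta)+1 .$$

*Then the law $q$ of the output of TBI satisfies*

$$D_{\rm KL}(q\,\|\,\pi_{\mathcal D})\le\chi^2(q\,\|\,\pi_{\mathcal D})\le\delta^2 .$$

*Aborting after $7nT$ examples gives a $\delta$-accurate sampler. The same conclusions hold for the plain variant if the variance in $V_{\mathcal D}$ is replaced by the second moment.*

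A sampler designed for one known distribution needs no data, so optimality must refer to a neighborhood. Let

$$\mathcal U(\mathcal D)=\{\mathcal D':\ \mathcal D/2\le\mathcal D'\le2\mathcal D\}.$$

Let $\mathsf N_{\mathcal D}(\delta)$ be the least $N$ such that, for every log-concave prior on $\Theta$, some $N$-example sampler is $\delta$-accurate at all $\mathcal D'\in\mathcal U(\mathcal D)$.

**Theorem 4.3.** *There are absolute constants $c,C,C_0,\delta_0>0$ such that the following holds for every convex model, every $\beta$ and every $\mathcal D$.*

1. *For $\delta\le1/2$,*
$$\mathsf N_{\mathcal D}(\delta)\le C(\Gamma_{\mathcal D}+R)\log(R/\delta),$$
*and TBI attains this bound.*
2. *If $\Gamma_{\mathcal D}\ge C_0R$ and $\delta\le\delta_0$, then*
$$\mathsf N_{\mathcal D}(\delta)\ge c\,\Gamma_{\mathcal D}\log(1/\delta).$$
*This bound already holds for a prior supported on a segment.*

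*In particular, if $\Gamma_{\mathcal D}\ge C_0R$ and $\delta\le\min\{\delta_0,1/R\}$, then $\mathsf N_{\mathcal D}(\delta)=\Theta(\Gamma_{\mathcal D}\log(1/\delta))$.*

Thus, in this regime, no log-concave prior in any dimension is harder than the worst one-dimensional prior, up to a constant factor.

**Flat directions and connections to FHBI.** Both algorithms alternate a perturbation with an update. FHBI perturbs the particle toward higher loss. TBI perturbs the data in favor of the particle, since examples that it fits well are kept more often. Theorem 4.3 also gives flatness a precise role. The cost of sampling comes from chords that are flat for the population loss but noisy for individual examples. Curvature makes the population posterior easier to sample.

## 5 Applications

**Exp-concave losses.** Here curvature controls noise on every example, which gives a distribution-free result.

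**Corollary 5.1.** *Let $\Theta$ be convex, $\ell$ be $\eta$-exp-concave and $p$ be log-concave. For $\delta\le1/2$, either variant of TBI is $\delta$-accurate at every $\mathcal D$ using*

$$C\beta\,(B+1/\eta)\log(\beta B/\delta)$$

*examples.*

This covers least squares and logistic regression with bounded features and labels, on a ball of any reproducing kernel Hilbert space, under a Gaussian prior restricted to the ball. It also covers mixture weights under the log loss, when the component densities are bounded above and below. No assumption is made on the design, and the model may be misspecified. If $\mathcal D$ is the empirical distribution of a large data set, the corollary gives a minibatch chain whose batch size is linear in $\beta$.

**Median regression.** Intermediate rates also occur. Let $\Theta=[-1,1]$ and $\ell(\theta,y)=|\theta-y|$, where $y$ has density proportional to $|y|^s$ on $[-1,1]$ and $s>0$. Then $\mathcal L_{\mathcal D}''(\theta)=(s+1)|\theta|^s$. A chord of half-length $h$ therefore has $J\ge c_s\beta h^{2+s}$ and $V\le4\beta^2h^2$. Short chords centered at zero attain both orders. For large $\beta$ and $\delta\le1/\beta$, Theorem 4.3 gives

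$$\mathsf N_{\mathcal D}(\delta)=\Theta_s\big(\beta^{2-2/(2+s)}\log(1/\delta)\big).$$

Every exponent strictly between $1$ and $2$ arises in this way.

**Nonconvex losses.** Suppose that $\pi_{\mathcal D}$ has a density on $\mathbb R^d$ and satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le\frac2\alpha\int\|\nabla f\|^2d\pi_{\mathcal D}$. Then it satisfies $\mathrm{IC}(\frac\alpha2\|\theta-\theta'\|^2)$ (Bobkov et al., 2001). If also $\operatorname{Var}(\ell(\theta,z)-\ell(\theta',z))\le\sigma^2\|\theta-\theta'\|^2$, Theorem 4.2 gives a sampler with

$$O\big((\beta^2\sigma^2/\alpha+R)\log(R/\delta)\big)$$

examples. For smooth losses on a convex domain, $\sigma^2$ can be taken to be a uniform bound on the largest eigenvalue of the gradient covariance. The trace does not enter.

## 6 Ablation Studies: Dimension and Estimation

Two questions remain. Is the factor $\log\beta$ needed at constant accuracy? Could one first estimate the population posterior and then sample from the estimate? One least-squares model answers both.

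Let $\varepsilon_0$ be the absolute constant of Lemma A3, and let $1\le d\le4\varepsilon_0\beta$. Examples are pairs $(j,y)\in\{1,\dots,d\}\times\{\pm1\}$, and the loss is $(\theta_j-y)^2$. The prior is uniform on the centered cube in $\mathbb R^d$ with side $\sqrt{\varepsilon_0d/\beta}$.

**Theorem 6.1.** *There are absolute constants $\beta_0,d_0$ such that, for $\beta\ge\beta_0$ and $\delta\le1/4$, the following hold.*

1. *For every $d$, TBI is $\delta$-accurate at all $\mathcal D$ with $C\beta\log(\beta/\delta)$ examples.*
2. *For some $d$, every sampler that is $\delta$-accurate at all $\mathcal D$ needs $c\beta\log(\beta/\delta)$ examples.*
3. *Let $d\ge d_0$. Suppose a rule maps $N$ examples to a distribution $\hat q$, with $\mathbb E\,\mathrm{TV}(\hat q,\pi_{\mathcal D})\le1/10$ for all $\mathcal D$. Then $N\ge c\beta d$.*

Part 3 applies to every distribution computed from a training set. This includes the empirical posterior at any temperature, and the mean-field output of FHBI for any kernel and radius. When $d$ is proportional to $\beta$, estimation needs order $\beta^2$ examples, while sampling at constant accuracy needs order $\beta\log\beta$. There is no conflict between the two, because TBI uses the randomness of the data as part of the randomness of the particle.

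## 7 Conclusion

For exp-concave losses and log-concave priors, the population posterior can be sampled from nearly $\beta$ examples in any dimension, far fewer than are needed to estimate it. For general convex losses, the cost beyond linear order is determined by the noise along flat chords.

**Limitations and Future Directions.** The results count examples and treat step 3 as an exact draw. Step 3 is a log-concave sampling problem in the plain convex case, but it may be hard otherwise. The guarantees concern the law of a particle, and do not assert that it predicts better than the usual posterior trained on the same data. We assume a bounded loss. Theorem 4.3 is worst-case over log-concave priors, and it gives only an upper bound when $\Gamma_{\mathcal D}<C_0R$. A characterization for each fixed prior, or for nonconvex models, remains open.

# Supplement

## A All Proofs

We drop the subscript $\mathcal D$ when it is clear. We use twice the elementary inequality

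$$\log\cosh x\ge\tfrac13\min\{x^2,|x|\}.\tag{1}$$

It holds because, for $x>0$, $x^{-2}\log\cosh x$ decreases, $x^{-1}\log\cosh x$ increases, and $\log\cosh1>1/3$.

We begin with three lemmas.

**Lemma A1 (Curvature gives infimum convolution).** *For a convex model and a log-concave prior, $\pi_{\mathcal D}$ satisfies $\mathrm{IC}(J_{\mathcal D})$.*

*Proof.* Suppose $f(\theta)\le g(\theta')+J(\theta,\theta')$ for all $\theta,\theta'$. Put

$$F_0=e^{f-\beta\mathcal L},\qquad F_1=e^{-g-\beta\mathcal L},\qquad F=e^{-\beta\mathcal L}.$$

The definition of $J$ gives $F(\frac{\theta+\theta'}2)^2\ge F_0(\theta)F_1(\theta')$.

Define $\widetilde F(s)=e^sp(F>e^s)$, and define $\widetilde F_0,\widetilde F_1$ likewise. Log-concavity gives $\widetilde F(\frac{s+s'}2)^2\ge\widetilde F_0(s)\widetilde F_1(s')$. The one-dimensional Prékopa–Leindler inequality states that this implies $(\int\widetilde F)^2\ge\int\widetilde F_0\int\widetilde F_1$.

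Since $\int\widetilde F\,ds=\int F\,dp$, and similarly for $F_0$ and $F_1$, we obtain $\int e^fd\pi\int e^{-g}d\pi\le1$. Jensen's inequality completes the proof. ∎

**Lemma A2 (Subchords).** *In a convex model, let a chord have noise $V$ and curvature $J$. For each integer $k\ge1$, it has a subchord whose noise $V'$ and curvature $J'$ satisfy*

$$J'\le\frac{2J}{k^2},\qquad\sqrt{V'}\ge\frac{\sqrt V-\sqrt{32RJ}}{2k}.$$

*Consequently, every chord satisfies $V\le64(\Gamma+R)(1+J)$.*

*Proof.* Let $\theta_t=(1-t)\theta+t\theta'$ and write

$$\beta\ell(\theta_t,z)=\beta\ell(\theta,z)+tX_z-r_z(t),\qquad X_z=\beta\big(\ell(\theta',z)-\ell(\theta,z)\big).\tag{2}$$

The function $r_z$ is concave and nonnegative, and it vanishes at $0$ and $1$. Put $j_z=2r_z(1/2)$. Then $0\le j_z\le2R$ and $\mathbb Ej_z=J$, so $\mathbb Ej_z^2\le2RJ$. Concavity gives $r_z\le j_z$ on $[0,1]$. It follows that $r_z$ is $4j_z$-Lipschitz on $[1/4,3/4]$.

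Divide $[1/4,3/4]$ into $k$ intervals of length $h=1/(2k)$. The slope of $\mathbb Er_z$ decreases by at most $8J$ across all of them. So it decreases by at most $8J/k$ on one of them. On that interval,

$$J'\le\frac h2\cdot\frac{8J}k=\frac{2J}{k^2}.$$

The increment of (2) across this interval differs from $hX_z$ by at most $4hj_z$. The triangle inequality for standard deviations gives $\sqrt{V'}\ge h\sqrt V-4h\sqrt{2RJ}$.

For the last claim, take $k=\max\{1,\lceil\sqrt{2J}\rceil\}$. Then $J'\le1$, so $V'\le\Gamma$. Also $k^2\le4J+2$. Hence

$$V\le8k^2\Gamma+64RJ\le64(\Gamma+R)(1+J).\qquad∎$$

The next lemma drives the lower bounds on sampling. The target law has a pole at a complex value of the parameter, while the output law of a sampler is polynomial in that parameter.

**Lemma A3 (A test that defeats every sampler).** *There are absolute constants $\varepsilon_0\in(0,1)$ and $C$ with the following property. Let $P$ be a probability measure, and let $\phi$ be a real function with*

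$$|\phi|\le1,\qquad\mathbb E_P\phi=0,\qquad\mathbb E_P\phi^2=1/v .$$

*Let $r^u=r_0+ur_1$, where $r_0,r_1$ are real measurable functions on $[0,1]$. Assume $|r^u(t)|\le\varepsilon_0$ for all $t$ and all complex $|u|\le40$. For $u\in[0,1]$, define*

$$P_u=(1+u\phi)P,\qquad\nu_u(dt)\propto e^{-ut+r^u(t)}\,dt\quad\text{on }[0,1].$$

*For each $N$ there are a finitely valued random variable $U\in[0,1]$ and a function $\Psi(u,t)\in[-1,1]$ such that:*

- *$\int\Psi(u,t)\,\nu_u(dt)=0$ for every value $u$ of $U$;*
- *every randomized function $\hat t\in[0,1]$ of $N$ i.i.d. examples from $P_U$ satisfies*
$$\mathbb E\,\Psi(U,\hat t)\le-e^{-C(1+N/v)}.$$

*In particular, if $\hat t$ has law within total variation $\delta$ of $\nu_u$ for every $u\in[0,1]$, then $2\delta\ge e^{-C(1+N/v)}$.*

*Proof.* **A complex zero.** Consider the entire function $Z(u)=\int_0^1e^{-ut+r^u(t)}dt$. On the circle $|u-2\pi i|=1$, it differs from $(1-e^{-u})/u$ by at most $e(e^{\varepsilon_0}-1)$. The function $(1-e^{-u})/u$ vanishes at $2\pi i$ and has no zero on this circle. For a small absolute $\varepsilon_0$, Rouché's theorem gives a zero $u_*$ of $Z$ with $|u_*-2\pi i|<1$.

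Put

$$\psi(t)=e^{u_*t-r^{u_*}(t)},\qquad Y(u)=\int_0^1\psi(t)e^{-ut+r^u(t)}dt .$$

Then $|\psi|\le e^2$ and $Y(u_*)=1$.

**Growth of the sampler.** For a given $\hat t$, define the polynomial

$$M(u)=\int\mathbb E[\psi(\hat t)\mid z_1,\dots,z_N]\prod_{i=1}^N(1+u\phi(z_i))\,dP^{\otimes N}.$$

For $u\in[0,1]$, this is the expectation of $\psi(\hat t)$ under $P_u$. For complex $u$, the Cauchy–Schwarz inequality gives $\mathbb E_P|1+u\phi|\le(1+|u|^2/v)^{1/2}$. Hence $F=ZM-Y$ is entire, with

$$F(u_*)=-1,\qquad\max_{|u|\le40}|F(u)|\le Ce^{800N/v}.$$

**Interpolation.** Take the nodes $u_l=l/k$ for $1\le l\le k$. Let $a_l$ be the value at $u_*$ of the $l$th Lagrange basis polynomial. Since $|u_*-u_l|\le9$,

$$\sum_l|a_l|\le\sum_l\frac{(9k)^{k-1}}{(l-1)!\,(k-l)!}=\frac{(18k)^{k-1}}{(k-1)!}\le50^k .$$

With $\omega(u)=\prod_l(u-u_l)$, Hermite's remainder formula gives

$$\Big|F(u_*)-\sum_la_lF(u_l)\Big|=\Big|\frac1{2\pi i}\oint_{|u|=40}\frac{\omega(u_*)F(u)}{\omega(u)(u-u_*)}\,du\Big|\le2\cdot4^{-k}\max_{|u|\le40}|F|.$$

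Choose $k=\lceil C(1+N/v)\rceil$ so that the right side is at most $1/2$. This choice does not depend on $\hat t$. Then $\operatorname{Re}\sum_la_lF(u_l)\le-1/2$.

**The test.** Let $U$ be uniform on the nodes, and set

$$\Psi(u_l,t)=\frac{\operatorname{Re}\big[a_l\big(Z(u_l)\psi(t)-Y(u_l)\big)\big]}{C_1\,50^k},$$

where the absolute constant $C_1$ ensures $|\Psi|\le1$. The mean of $\psi$ under $\nu_{u_l}$ is $Y(u_l)/Z(u_l)$, which proves the first property. For the second,

$$\mathbb E\,\Psi(U,\hat t)=\frac{\operatorname{Re}\sum_la_lF(u_l)}{kC_150^k}\le-\frac1{2kC_150^k}.$$

The final assertion follows because $|\Psi|\le1$. ∎

### A.1 Proof of Proposition 4.1

We have $n-R\le w\le n+R$, so the probabilities in step 2 are valid. Given $\theta$ and $A$, the multiset $S$ is a Poisson process with intensity $w(\theta,z)\mathcal D(dz)$. Its total intensity is $n-\beta\mathcal L_{\mathcal D}(\theta)+\beta b(\theta)$. Its density with respect to the Poisson process of intensity $\mathcal D$ is therefore

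$$\exp\big(1-n+\beta\mathcal L_{\mathcal D}(\theta)-\beta b(\theta)\big)\prod_{z\in S}w(\theta,z).$$

Multiplication by $\pi_{\mathcal D}(d\theta)$ cancels $\mathcal L_{\mathcal D}$. Since $A$ is independent of $\theta$, Bayes' formula gives the measure in step 3. The old and new particles are then conditionally i.i.d. given $(A,S)$, which proves reversibility. ∎

### A.2 Proof of Theorem 4.2

Let $K_\theta$ be the law of $(A,S)$ given $\theta$, and put $\bar\pi=\int K_\theta\,\pi(d\theta)$. Define $Kh(\theta)=\int h\,dK_\theta$. By Proposition 4.1, the transition operator of the chain is $KK^*$, where $K^*:L^2(\pi)\to L^2(\bar\pi)$ is the adjoint of $K$.

**Step 1: comparing two particles.** We claim that

$$\int\Big(\frac{dK_\theta}{dK_{\theta'}}\Big)^2dK_{\theta'}\le e^{11V(\theta,\theta')/n}\le e^{(1+\kappa(\theta,\theta'))/10}.\tag{3}$$

Let $X(z)$ be the centered version of $\beta(\ell(\theta,z)-\ell(\theta',z))$, and let $\bar X$ be its average over $A$. Then $|X|\le2R\le n/3$ and $\mathbb EX^2=V$.

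For Poisson processes with intensities $w\mathcal D$ and $w'\mathcal D$, the second moment of the likelihood ratio is $\exp\int(w-w')^2/w'\,d\mathcal D$. Here $w-w'=\bar X-X$ and $w'\ge n/2$. The left side of (3) is thus at most

$$e^{2V/n}\,\mathbb E\,e^{2\bar X^2/n}.$$

By (1),

$$2\bar X^2/n\le\min\{3\bar X^2,|\bar X|\}\le\log\cosh(3\bar X).$$

Since $|3X/n|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm3\bar X}\le e^{9V/n}$. This proves the first inequality in (3). The second follows from $n\ge110G$.

In the plain variant, the Poisson formula directly gives the bound $e^{2V/n}$, with $V$ now the second moment. So (3) holds there too.

**Step 2: an $L^2\to L^4$ bound.** Let $h$ be bounded and bounded away from zero. The Cauchy–Schwarz inequality and (3) give

$$(Kh(\theta))^2\le K(h^2)(\theta')\,e^{(1+\kappa(\theta,\theta'))/10}.$$

Thus $f=20\log Kh-1$ and $g=10\log K(h^2)$ are admissible in $\mathrm{IC}(\kappa)$. With Jensen's inequality, this yields

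$$\int(Kh)^{20}d\pi\le e\cdot\exp\Big(10\int\log K(h^2)\,d\pi\Big)\le e\,\|h\|_{L^2(\bar\pi)}^{20}.$$

By approximation and $|Kh|\le K|h|$, every $h\in L^2(\bar\pi)$ satisfies

$$\|Kh\|_{L^4(\pi)}\le e^{1/20}\|h\|_{L^2(\bar\pi)}.\tag{4}$$

**Step 3: a spectral gap.** Let $h$ have mean zero and norm one. Apply (4) to $1+h$ and $1-h$, and average the fourth powers. This gives

$$1+6\|Kh\|_2^2+\|Kh\|_4^4\le4e^{1/5}<5 .$$

Hence $\|Kh\|_2^2\le2/3$. So $KK^*$ has norm at most $2/3$ on the mean-zero subspace of $L^2(\pi)$.

**Step 4: convergence from the prior.** Let $f_t$ be the density, with respect to $\pi$, of the particle after $t$ rounds. Then $f_0\le e^R$, and reversibility gives $f_{t+1}=KK^*f_t$. The dual of (4) and Hölder's inequality give

$$\|f_{t+1}\|_2\le\|K^*f_t\|_2\le e^{1/20}\|f_t\|_{4/3}\le e^{1/20}\|f_t\|_2^{1/2},$$

where we used $\|f_t\|_1=1$. Therefore $\log\|f_t\|_2\le1/10+R2^{-t}$.

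At $t_0=\lceil\log_2(10R)\rceil$ we obtain $\|f_{t_0}-1\|_2^2\le e^{2/5}-1<1$. Step 3 then gives

$$\|f_T-1\|_2\le(2/3)^{T-t_0}\le\delta .$$

This is the $\chi^2$ bound. It implies the KL bound, and total variation error at most $\delta/2$.

The number of examples is at most $nT$ plus a $\mathrm{Poisson}(2nT)$ variable. By a Chernoff bound, it exceeds $7nT$ with probability at most $e^{-2nT}\le\delta/2$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** Let $\mathcal D'\in\mathcal U(\mathcal D)$. Then $V_{\mathcal D'}\le2V_{\mathcal D}$. Each example contributes a nonnegative amount to the curvature, so also $J_{\mathcal D}\le2J_{\mathcal D'}$. Lemma A2 gives

$$V_{\mathcal D'}\le256(\Gamma_{\mathcal D}+R)(1+J_{\mathcal D'}).$$

By Lemma A1, Theorem 4.2 applies to $\mathcal D'$ with $\kappa=J_{\mathcal D'}$ and $G=256(\Gamma_{\mathcal D}+R)$. The same $n$ and $T$ work for all such $\mathcal D'$.

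**Lower bound.** Choose a chord with $J\le1$ and $V\ge\Gamma/2$. If $C_0\ge256$, then $\sqrt{32RJ}\le\sqrt V/2$. Apply Lemma A2 with $k=\lceil2/\sqrt{\varepsilon_0}\rceil$. It gives a chord $[\theta,\theta']$ with

$$J\le\varepsilon_0/2,\qquad v:=V\ge\Gamma/(32k^2).$$

For a sufficiently large absolute $C_0$, we also have $v\ge80R$.

Use the decomposition (2) on this chord. Put $\mu=\mathbb EX_z$ and $\phi(z)=(X_z-\mu)/v$. Then

$$\mathbb E\phi=0,\qquad\mathbb E[\phi X]=1,\qquad\mathbb E\phi^2=1/v,\qquad|\phi|\le1/40 .$$

For $u\in[0,1]$, the distribution $\mathcal D_u=(1+u\phi)\mathcal D$ belongs to $\mathcal U(\mathcal D)$. Define $r^u(t)=\mathbb E[(1+u\phi(z))r_z(t)]$. Since $0\le r_z\le j_z$, we have $|r^u|\le2J\le\varepsilon_0$ for complex $|u|\le40$. Moreover,

$$\beta\mathcal L_{\mathcal D_u}(\theta_t)=\mathrm{const}(u)+(\mu+u)t-r^u(t).$$

Let the prior be the law of $\theta_t$, where $t\in[0,1]$ has density proportional to $e^{\mu t}$. This prior is log-concave. In the coordinate $t$, the posterior $\pi_{\mathcal D_u}$ is exactly the measure $\nu_u$ of Lemma A3.

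An output outside the chord can be replaced by a fixed point of the chord without increasing the error. So every $\delta$-accurate sampler satisfies $2\delta\ge e^{-C(1+N/v)}$. For $\delta\le\delta_0$, this gives $N\ge cv\log(1/\delta)\ge c'\Gamma\log(1/\delta)$. ∎

### A.4 Proof of Corollary 5.1

Exp-concave losses are convex. Put $\Delta=\ell(\theta,z)-\ell(\theta',z)$, so that $|\Delta|\le B$. Concavity of $e^{-\eta\ell}$ and (1) give

$$\ell(\theta,z)+\ell(\theta',z)-2\ell\big(\tfrac{\theta+\theta'}2,z\big)\ge\frac2\eta\log\cosh\frac{\eta\Delta}2\ge\frac{\min\{\eta\Delta^2,2|\Delta|\}}6\ge\frac{\Delta^2}{6(B+1/\eta)}.$$

Hence $\beta^2\mathbb E\Delta^2\le6\beta(B+1/\eta)J$ for every $\mathcal D$. Apply Lemma A1 and Theorem 4.2 with $G=6\beta(B+1/\eta)$. ∎

### A.5 Proof of Theorem 6.1

**Part 1.** On the cube we have $|\theta_j-y|\le2$. The loss therefore lies in $[0,4]$ and is $\frac18$-exp-concave. Corollary 5.1 applies.

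**A product family.** Put $v=4\varepsilon_0\beta/d\ge1$. Let $P$ be uniform on $\{\pm1\}$ and let $\phi(y)=-y/\sqrt v$. For $u\in[0,1]^d$, define $\mathcal D_u$ by choosing $j$ uniformly and then drawing $y\sim P_{u_j}=(1+u_j\phi)P$.

Write $\theta_j=\sqrt{\varepsilon_0d/\beta}\,(t_j-\frac12)$. Expanding the square gives

$$\beta\mathcal L_{\mathcal D_u}=\mathrm{const}(u)+\sum_j\Big[\varepsilon_0\big(t_j-\tfrac12\big)^2+u_jt_j\Big].$$

Thus $\pi_{\mathcal D_u}=\bigotimes_j\nu_{u_j}$, where $\nu_u$ is as in Lemma A3 with $r^u(t)=-\varepsilon_0(t-\frac12)^2$.

**Part 2.** If $\delta\le1/\beta$, take $d=1$. For large $\beta_0$, Lemma A3 gives

$$N\ge c\beta\log(1/\delta)\ge\tfrac c2\beta\log(\beta/\delta).$$

If $\delta>1/\beta$, it suffices to prove $N\ge c\beta\log\beta$ for samplers with error $1/4$. Take $d=\lfloor\sqrt\beta\rfloor$. By adding unused examples, we may assume $N\ge\beta$.

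Put $k=\lceil2N/d\rceil$. Given $k$ labels for each coordinate, we can simulate the sampler by drawing the indices ourselves. The simulation fails only if some index occurs more than $k$ times. This has probability at most $de^{-N/(3d)}\le1/8$. We obtain a procedure that uses $k$ labels per coordinate and has error at most $3/8$.

Take $U$ and $\Psi$ from Lemma A3 with $k$ examples, and put $\tau=e^{-C(1+k/v)}$. Draw $U_1,\dots,U_d$ independently with the law of $U$. Consider the statistic

$$\Sigma=\sum_j\Psi(U_j,t_j).$$

If $t$ is drawn from $\bigotimes_j\nu_{U_j}$, then $\Sigma$ has mean zero and variance at most $d$. So $\Pr(\Sigma\le-10\sqrt d)\le0.01$.

Now let $t$ be the output of the procedure. Let $S_j$ denote the labels for coordinate $j$, and define

$$H(S_j)=\sup_{s\in[0,1]}\mathbb E[\Psi(U_j,s)\mid S_j].$$

The $H(S_j)$ are i.i.d. and lie in $[-1,1]$. Applying Lemma A3 to estimators that approach this supremum gives $\mathbb EH(S_j)\le-\tau$.

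Given all the labels and the output, the $U_j$ are independent, and the law of $U_j$ depends only on $S_j$. Hence $\Sigma\le\xi_1+\xi_2-d\tau$, where

$$\xi_1=\Sigma-\mathbb E[\Sigma\mid S_1,\dots,S_d,t],\qquad\xi_2=\sum_j\big(H(S_j)-\mathbb EH(S_j)\big).$$

Both $\xi_1$ and $\xi_2$ have mean zero and variance at most $d$. If $\tau\ge30/\sqrt d$, Chebyshev's inequality gives $\Pr(\Sigma\le-10\sqrt d)\ge0.98$. This is impossible, because the two joint laws of $(U_1,\dots,U_d,t)$ are within total variation $3/8$.

Thus $\tau<30/\sqrt d$. For large $\beta$, this means $k\ge cv\log\beta$. Since $k\le3N/d$ and $v=4\varepsilon_0\beta/d$, we conclude that $N\ge c\beta\log\beta$.

**Part 3.** The measures $\nu_a$, $a\in[0,1]$, form an exponential family in which the variance of $t$ is bounded below by an absolute constant. The Hellinger affinity of $\nu_0$ and $\nu_a$ is therefore at most $e^{-ca^2}$.

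Take $a=a_0/\sqrt d$, where $a_0$ is a large absolute constant and $d_0\ge a_0^2$. By the Gilbert–Varshamov bound, $\{0,a\}^d$ contains at least $e^{d/8}$ vectors with pairwise Hamming distance at least $d/4$. Their posteriors have pairwise affinity at most $e^{-ca_0^2/4}\le0.1$, and hence pairwise total variation at least $0.9$.

By Markov's inequality, $\hat q$ is within $0.4$ of the true posterior with probability at least $3/4$. On this event, the nearest of these posteriors identifies $u$. On the other hand,

$$D_{\rm KL}(\mathcal D_u\,\|\,\mathcal D_0)\le\chi^2(\mathcal D_u\,\|\,\mathcal D_0)\le\frac{a^2}v=\frac{a_0^2}{4\varepsilon_0\beta}.$$

Fano's inequality gives

$$\frac{Na_0^2}{4\varepsilon_0\beta}\ge\frac{3d}{32}-\log2 .$$

For sufficiently large $d_0$, this yields $N\ge c\beta d$. ∎
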